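\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\p{{\hat p}}
\def\s{{\hat s}}
\def\hu{{\hat u}}
\def\tX{{\widetilde X}}
\def\e{{\epsilon}}
\def\Var{{\operatorname{Var}}}
\newcommand{\Cj}{{C\cup\{j\}}}
\newcommand{\sumC}{\sum_{C\subseteq[n]\setminus\{j\}}}

\title{How Many Features Can the Shapley Value Discover?\\Dimension-Free Limits of SHAP-XRT}
\author{Claude}
\date{Autonomous unpublished manuscript}

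\begin{document}
\maketitle

\begin{abstract}
The SHAP-XRT procedure of Teneggi, Bharti, Romano, and Sulam gives the Shapley value a statistical meaning. It runs one randomization test per coalition, each with a single reference sample, and averages the $p$-values with the Shapley weights. The Shapley value then bounds the expected result. We ask how many features this approach can declare important. For every model, data distribution, and number of features, we prove that the expected number of rejections on a random input is $O(\alpha/(1-\alpha)^2)$, and that this order is attained at every level $\alpha$. At $\alpha=0.05$, fewer than $0.59$ features are reported on average, even if all null hypotheses are false and no multiplicity correction is made. Averaging any square-integrable monotone score of the $p$-values meets a similar limit. The proof rests on a Bessel inequality for Shapley averages of coalition-dependent statistics, whose optimal constant is $\pi^2$. Finally, for $\alpha\le0.56$ we find the exact supremum of the expected number of features that the Shapley value itself certifies. It is smaller than $\alpha$.
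\end{abstract}

\section{Introduction}
A user who receives a prediction from a complex model often wants a list of the features behind it. The Shapley value \cite{shapley,lundberg} scores each feature by its average contribution to coalitions of other features. The scores alone do not say where the list should end, or how likely it is to contain a mistake.

Teneggi et al.\ \cite{xrt} address this problem with SHAP-XRT, a local version of the conditional randomization test \cite{candes}. They attach a test to every summand of the Shapley value $\phi_j$ of feature $j$, and combine these tests into a valid global $p$-value. Its expectation is at most $2(1-\phi_j)$ in the limit of many null draws. They also observe, on an image with two infected regions, that this bound misses a feature which clearly matters, and they suggest looking for better ways to combine the $p$-values. Before doing so, one would like to know how much there is to gain:
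\begin{equation*}
\text{\emph{How many features can a Shapley-weighted test ever report?}}
\end{equation*}

Consider a model that predicts a patient's risk from $20{,}000$ genes, all of which affect its output. A rule that ignores the data and reports each gene with probability $0.05$ is a valid test, and it reports $1{,}000$ genes per patient on average. We will show that the global SHAP-XRT test at the same level reports fewer than $0.59$, and that the Shapley value certifies fewer than $0.05$. These numbers hold however the model is built and however the genes depend on each other. The first concerns the test itself, so no sharper inequality between Shapley values and its $p$-values can change it.

\subsection{Related work}
The power of conditional randomization tests has been studied at the population level \cite{katsevich}. Recent works give inference for aggregated SHAP values \cite{whitehouse} and tests based on the smallest contribution across orderings \cite{minshap}. Bilodeau et al.\ \cite{bilodeau} show that attributions can fail to distinguish local behaviors within a rich class of models. Our upper bounds hold for each individual model, and they count rejections across all features.

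Two inequalities are closest to ours. Miroshnikov et al.\ \cite[Corollary~3.2(ii)]{miroshnikov} show that conditional Shapley values satisfy
\begin{equation}\label{eq:energy}
\sum_{j=1}^n\E[\phi_j(X)^2]\le\Var(f(X)).
\end{equation}
Karakulev and Singh \cite[Eq.~(13)]{karakulev} bound the Euclidean norm of the Shapley vector of any game $v$ by $\pi\max_C|v(C)|$. Neither result bounds the rejections of SHAP-XRT. Indeed, scaling down the model shrinks all Shapley values and leaves all $p$-values unchanged. The test ranks the prediction against a different null distribution for each coalition, so its summands need not be the increments of any one game.

Our proof shares with \cite{karakulev} the use of Owen's formula \cite{owen}, Cauchy--Schwarz, and the integral $\int_0^1(\rho(1-\rho))^{-1/2}d\rho=\pi$. In their argument the coefficients do not depend on the coalition, and all cross terms vanish. Ours do depend on it. We compute the cross terms with the Skorokhod isometry for Bernoulli variables (see \cite{privault}) and show that they are bounded by the derivative of a bounded function. We also use Burkholder's method for martingale inequalities (see \cite{osekowski}) and the description of $p$-value combinations through calibrators \cite{vww}.

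\subsection{Contributions}
We extend \cref{eq:energy} to functions that change with the coalition, and show that the optimal constant rises from $1$ to $\pi^2$ (\cref{thm:bessel}). We deduce a dimension-free limit on the discoveries of Shapley-weighted tests (\cref{thm:upper}), and construct models showing that its constant cannot be lowered (\cref{thm:lower}). For the test of \cite{xrt}, this determines the largest expected number of discoveries up to a universal factor, and within $5\%$ as $\alpha\to1$ (\cref{cor:xrt}). For discoveries certified by the Shapley value, we obtain the exact answer at all usual levels (\cref{thm:shapley}). The results concern the version of SHAP-XRT with one reference sample, which is the version that \cite{xrt} links to the Shapley value. \Cref{sec:examples} shows that this restriction is necessary.

\section{Background}
Let $X\sim\D$ be a random vector in $\R^n$ and let $f:\R^n\to[0,1]$ be measurable. We make no other assumptions on $\D$ or $f$. We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\D)$. For $C\subseteq[n]$, the operator $P_Ch=\E[h(X)\mid X_C]$ is an orthogonal projection on this space.

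\subsection{The Shapley value}
The conditional Shapley value of feature $j$ is the function
\begin{equation}\label{eq:shapley}
\phi_j=\sumC w_C\,(P_\Cj-P_C)f,\qquad w_C=\frac1n\binom{n-1}{|C|}^{-1}.
\end{equation}
The weight $w_C$ is the probability that $C$ is the set of predecessors of $j$ in a uniformly random ordering of $[n]$.

\subsection{The SHAP-XRT procedure}
Given an input $x$, let $\tX_C$ be drawn from $\D$ conditionally on $X_C=x_C$. For $j\notin C$, SHAP-XRT tests whether $f(\tX_\Cj)$ and $f(\tX_C)$ have the same law. With $L=1$ reference sample and $K$ null draws, it returns
\begin{equation}
\p_{j,C}=\frac1{K+1}\Big(1+\sum_{k=1}^K\bm1\big[f(\tX^{(k)}_C)\ge f(\tX_\Cj)\big]\Big).
\end{equation}
The procedure is run separately for each pair $(j,C)$, so all draws are independent given $x$. The global null $H_{0,j}$ states that the two laws agree for every $C\not\ni j$. By \cite[Lemma~1 and Corollary~1]{xrt}, which build on \cite{vovk}, the $p$-value $\p_j$ below is valid for $H_{0,j}$, and its expectation satisfies the stated bound:
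\begin{equation}\label{eq:global}
\p_j=2\sumC w_C\,\p_{j,C},\qquad p_j\coloneqq\E[\p_j\mid X]\le2\Big(1-\frac K{K+1}\phi_j(X)\Big).
\end{equation}
We say that feature $j$ is \emph{discovered} at level $\alpha$ if $\p_j\le\alpha$, and \emph{certified} if the right-hand side of the inequality is at most $\alpha$. Certification requires $\phi_j(X)\ge1-\alpha/2$.

\section{Limits of hypothesis testing via the Shapley value}
From now on, probabilities are taken over both the input $X\sim\D$ and the draws of the test. To cover other combinations of the $p$-values, we allow a score to be applied before averaging.

\begin{definition}[Largest expected number of discoveries]
Let $g:(0,1]\to\R$ be nonincreasing and square-integrable, with $\mu_g=\int_0^1g$ and $\sigma_g^2=\int_0^1(g-\mu_g)^2$. The \emph{combined score} of feature $j$ and its expectation are
\begin{equation}
\s_j=\sumC w_C\,g(\p_{j,C}),\qquad s_j=\E[\s_j\mid X].
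\end{equation}
For $t>0$ and $\alpha\in(0,1)$, define
\begin{equation}
R_g(t)=\sup\sum_{j=1}^n\P[\s_j\ge\mu_g+t],\qquad R(\alpha)=\sup\sum_{j=1}^n\P[\p_j\le\alpha],
\end{equation}
where the suprema range over all $n$, $K$, $\D$, and $f$.
\end{definition}

Since $n$ is unbounded, it is not evident that these quantities are finite. They can be infinite if the Shapley weights are replaced by those of a single ordering (\cref{sec:examples}). Thus, we cannot prove a bound for each ordering and then average, as one does for \cref{eq:energy}.

\subsection{A Bessel inequality for the Shapley weights}
Our main tool replaces $f$ in \cref{eq:shapley} by a separate function for every coalition.

\begin{theorem}\label{thm:bessel}
For each $C\subsetneq[n]$, let $\psi_C\in L^2(\D)$ satisfy $\|\psi_C\|\le1$, and set
\begin{equation}
\Psi_j=\sumC w_C\,(P_\Cj-P_C)\psi_C.
\end{equation}
Then,
\begin{equation}\label{eq:bessel}
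\sum_{j=1}^n\|\Psi_j\|^2\le\pi^2\Big(1-\frac1{2n}\Big).
\end{equation}
No constant smaller than $\pi^2$ bounds the left-hand side for all $n$, $\D$, and $(\psi_C)$.
\end{theorem}

The inequality is proved in \cref{proof:bessel} and its sharpness in \cref{proof:lower}. Informally, many features can be informative about $\psi_C$ at once only if they carry overlapping information. The proof charges this overlap to what one learns about the functions $\Psi_j$ when $C$ grows. The total that can be learned, from the empty coalition to the full one, is at most $\sum_j\|\Psi_j\|^2$.

\subsection{The number of discoveries of the global test}
To apply \cref{thm:bessel}, we let $\psi_C$ be the centered score of the rank of $f(X)$ among null draws given $X_C$. This function does not depend on which feature is being tested.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n$, $K$, $\D$, and $f$,
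\begin{equation}
\sum_{j=1}^n\E\big[(\s_j-\mu_g)_+^2\big]\le\pi^2\sigma_g^2.
\end{equation}
In particular, $R_g(t)\le\pi^2\sigma_g^2/t^2$ for every $t>0$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $g$ be continuous, nonincreasing, and nonconstant on $[0,1]$. Let $\Phi$ be the standard normal distribution function and $\kappa_g=\int_0^1g(u)\,\Phi^{-1}(1-u)\,du$. Then,
\begin{equation}
\liminf_{t\to0}\;t^2R_g(t)\ge\pi^2\kappa_g^2.
\end{equation}
\end{theorem}

The proofs are in \cref{proof:upper,proof:lower}. The ratio $\kappa_g/\sigma_g$ is the correlation between $g$ and Stouffer's score $\Phi^{-1}(1-u)$. It tends to $1$ along truncations of that score, so the constant $\pi^2$ in \cref{thm:upper} is optimal, even for counting discoveries.

We now return to the test in \cref{eq:global}. Let $\ell$ be the increasing bijection of $(0,1)$ given by
\begin{equation}\label{eq:ell}
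\ell(q)=\int_0^1\frac{q(1-\rho)}{1-q\rho}\,d\rho=1+\frac{(1-q)\ln(1-q)}q=\sum_{k\ge1}\frac{q^k}{k(k+1)}.
\end{equation}
The series shows that $\e<\ell^{-1}(\e)<2\e$ and $\ell^{-1}(\e)=2\e-O(\e^2)$.

\begin{corollary}\label{cor:xrt}
For every $\alpha\in(0,1)$,
\begin{equation}\label{eq:xrt}
\ell^{-1}(\alpha)\le R(\alpha)\le\frac{\pi^2}3\cdot\frac{\alpha(4-3\alpha)}{(1-\alpha)^2}.
\end{equation}
Furthermore, $\liminf_{\alpha\to1}(1-\alpha)^2R(\alpha)\ge\pi$. Hence $R(\alpha)$ is within universal constant factors of $\alpha/(1-\alpha)^2$ on all of $(0,1)$. At the usual level, $0.096<R(0.05)<0.59$.
\end{corollary}

The proof is in \cref{proof:corollaries}. The proofs also show that \cref{thm:upper,thm:lower,cor:xrt} hold with the expectations $s_j$ and $p_j$ in place of $\s_j$ and $\p_j$. In that form, they do not need the draws to be independent across coalitions.

\paragraph{Other ways of combining $p$-values.}
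Suppose that $g\ge0$ is nonincreasing and $\int_0^1g\le\alpha$. By Markov's inequality, rejecting $H_{0,j}$ when $\s_j\ge1$ has level $\alpha$ under any dependence between the $p$-values. This is the calibrator construction of \cite{vww}.

\begin{corollary}\label{cor:calibrator}
For any such $g$, square-integrable or not, and any $n$, $K$, $\D$, and $f$,
\begin{equation}
\sum_{j=1}^n\P[\s_j\ge1]\le\frac{\pi^2}{(1-\alpha)^2}\min\Big\{\int_0^1g^2,\;K\alpha^2\Big\}.
\end{equation}
\end{corollary}

For example, if twice the weighted median of the $p$-values is at most $\alpha$, then $\s_j\ge1$ for $g(u)=2\cdot\bm1[u\le\alpha/2]$. If $e$ times their weighted geometric mean is at most $\alpha$, then $\s_j\ge1$ for $g(u)=(\ln(\alpha/u))_+$. In both cases $\int g^2=2\alpha$, so these rules also make $O(\alpha/(1-\alpha)^2)$ discoveries. A heavy-tailed calibrator can escape a constant bound only if $K$ grows at least linearly with the number of discoveries.

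\paragraph{Implications of \cref{thm:upper}.}
When all $n$ global nulls are false, the power of the test in \cref{eq:global}, averaged over features and inputs, is $O(1/n)$ at any fixed level. Removing the factor $2$ only replaces $\alpha$ by $2\alpha$. One may instead use the independence of the draws to place the threshold closer to the null mean $\mu_g$. \Cref{thm:upper} says how close it must be: reporting a fraction $\eta$ of the features requires a margin $t\le\pi\sigma_g/\sqrt{\eta n}$.

\subsection{The Shapley value as a certificate}
In practice, one computes the Shapley value without running the tests. Since $\Var(f(X))\le1/4$, \cref{eq:energy} bounds the expected number of certified features by $(2-\alpha)^{-2}$, which does not vanish as $\alpha\to0$. The next result gives the exact value.

\begin{theorem}\label{thm:shapley}
For $0<\e\le0.28$,
\begin{equation}
\sup_{n,\D,f}\;\sum_{j=1}^n\P[\phi_j(X)\ge1-\e]=\ell^{-1}(\e).
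\end{equation}
For all $0<\e\le1/2$, the supremum is at most $2\e$.
\end{theorem}

The proof is in \cref{proof:shapley}. Taking $\e=\alpha/2$, the expected number of certified features is at most $\alpha$. At level $0.05$, every model therefore has no certified feature on at least $95\%$ of its inputs. Similarly, \cite[Corollary~2]{xrt} bounds all the expected $p$-values of a feature nontrivially when $\phi_j>1-\min_Cw_C$. By \cref{thm:shapley}, some feature meets this condition on only an $O(2^{-n}/\sqrt n)$ fraction of the inputs.

Large Shapley values are also rare when masked features are drawn from their marginal law. Let $\phi_j^{\rm int}(x)$ be the Shapley value of the interventional game $C\mapsto\E[f(x_C,X_{-C})]$, where $-C=[n]\setminus C$.

\begin{proposition}\label{prop:int}
For $0<\e\le1/2$, we have $\sup_{n,\D,f}\P[\max_j\phi_j^{\rm int}(X)\ge1-\e]=2\e$.
\end{proposition}

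The proof is in \cref{proof:int}.

\section{Examples}\label{sec:examples}
We describe three models, from the simplest to the most involved. The first marks the scope of the upper bounds, and the other two provide the lower bounds.

\paragraph{Independent digits.}
Let the features be independent and uniform on $\{0,\dots,b-1\}$, with $b\ge2$, and let $f(x)=\sum_jx_jb^{-j}$. Observing feature $j$ fixes the $j^{\text{th}}$ digit of the prediction, so every null hypothesis is false at every input. Nonetheless, \cref{cor:xrt} applies. Each of the following changes to the test removes the limit.
\begin{enumerate}
\item \emph{A single ordering.} Put all the weight on $C=\{1,\dots,j-1\}$, as an asymmetric Shapley value \cite{frye} may do. If $x_j=b-1$, a null draw can reach the test statistic only if its $j^{\text{th}}$ digit is $b-1$. Thus $p_j\le2/(K+1)+2/b$. With $K=b=\lceil4/\alpha\rceil$, on average at least $n/b$ features have $p_j\le\alpha$.
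\item \emph{Two reference samples.} Keep the Shapley weights, but use $L=2$ in \cite[Algorithm~1]{xrt}, so that each statistic is computed from two independent predictions. Let it count the positions $1,\dots,n$ at which their digits agree. The test statistic is at least $|C|+1$, and a null statistic is that large with probability at most $n/b$. Thus $p_j\le2/(K+1)+2n/b$ for every feature and input.
\end{enumerate}

\paragraph{A single rare cause.}
Let $B\in\{0,1\}^n$ be zero with probability $1-q$, and equal to each standard basis vector $e_j$ with probability $q/n$. After $k$ zeros have been observed, the probability that $B\ne0$ is
\begin{equation}\label{eq:onehot}
m_k=\frac{q(1-k/n)}{1-qk/n},\qquad\text{and}\qquad\frac1n\sum_{k=0}^{n-1}m_k\longrightarrow\ell(q)\quad\text{as }n\to\infty.
\end{equation}
For $X=B$ and $f(x)=\max_jx_j$ on $\{0,1\}^n$, we get $\phi_j(e_j)=1-\frac1n\sum_km_k\to1-\ell(q)$. This model approaches the suprema in both \cref{thm:shapley} and \cref{prop:int}.

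\paragraph{Many rare causes with a shared rate.}
Let $\Theta$ have a Gamma law with integer shape $a\ge1$ and rate $\beta>0$. Given $\Theta$, let $B_1,\dots,B_n$ be independent Poisson counts with mean $\Theta/n$, and let $N=\sum_jB_j$. To break ties, take $V_1,\dots,V_n$ uniform on $[0,1)$, independent of each other and of $B$, and set
\begin{equation}\label{eq:tiebreak}
X_j=B_j+V_j,\qquad f(X)=\frac{Y}{1+Y},\qquad Y=N+\Big(\sum_jV_j\bmod1\Big).
\end{equation}
Note that $X_j$ determines both $B_j$ and $V_j$. This is the model behind \cref{thm:lower}. Suppose that $\beta$ is small, $n$ is much larger than $N$, and a fraction $\rho$ of the features has been observed. The posterior standard deviation of $N$ is then about $\sqrt{N(1-\rho)/\rho}$. One more nonzero count raises the posterior mean by about $1/\rho$, because it is also evidence about $\Theta$. The standardized shift is about $(N\rho(1-\rho))^{-1/2}$, which integrates to $t=\pi/\sqrt N$. Hence $N=\pi^2/t^2$ features reach an average shift of $t$. \Cref{proof:lower} makes this calculation rigorous.

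\section{Conclusion}
Averaging single-sample randomization tests with the Shapley weights gives valid $p$-values, but it supports only a bounded number of discoveries per input on average. We have determined this number up to constants at every level, found the optimal constant in the bound for general scores, and computed exactly how many features the Shapley value can certify at the usual levels. Longer lists of features require a change in the design, such as more reference samples, different weights, or a threshold that approaches the null mean as $n$ grows.

We have not determined the exact constants for the arithmetic mean. As $\alpha\to1$, our bounds on $(1-\alpha)^2R(\alpha)$ are $\pi$ and $\pi^2/3$. As $\alpha\to0$, our bounds on $R(\alpha)/\alpha$ are $2$ and $9\pi^2/8$, the latter from \cref{eq:lambda} with $\lambda=3\alpha/2$.

\appendix
\section{Proofs}
For $\rho\in(0,1)$, let $\P_\rho$ and $\E_\rho$ refer to a random set $S\subseteq[n]$ that contains each index independently with probability $\rho$. For a function $F$ on subsets of $[n]$, write
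\[
\partial_jF(S)=F(S\cup\{j\})-F(S\setminus\{j\}),\qquad\chi_j(S)=\frac{\bm1[j\notin S]}{1-\rho}-\frac{\bm1[j\in S]}{\rho}.
\]

\subsection{Proof of \cref{thm:bessel}}\label{proof:bessel}

\subsubsection{Useful identities}
Conditioning on $S\setminus\{j\}$ gives
\begin{equation}\label{eq:parts}
\E_\rho[\chi_jF]=-\E_\rho[\partial_jF],\qquad\E_\rho\big[\chi_j^2\mid S\setminus\{j\}\big]=\frac1{\rho(1-\rho)}.
\end{equation}
We also use the Margulis--Russo formula and Owen's formula \cite{owen},
\begin{equation}\label{eq:owen}
\frac d{d\rho}\E_\rho[F]=\sum_{i=1}^n\E_\rho[\partial_iF],\qquad w_C=\int_0^1\frac{\P_\rho[S=C]}{1-\rho}\,d\rho\quad(C\ne[n]).
\end{equation}
The first is the chain rule for a multilinear polynomial, and the second is a Beta integral.

\subsubsection{Lemma}
\begin{lemma}\label{lem:divergence}
Let $h_1,\dots,h_n\in L^2(\D)$, and define
\[
a_j(S)=P_{S\cup\{j\}}h_j,\qquad\delta(S)=\sum_j\chi_j(S)\,a_j(S),\qquad G(\rho)=\sum_j\E_\rho\|a_j(S)\|^2.
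\]
Then,
\[
\E_\rho\|\delta(S)\|^2\le\frac{G(\rho)}{\rho(1-\rho)}+G'(\rho).
\]
\end{lemma}

\begin{proof}
The vector $a_j(S)$ does not depend on whether $j\in S$. Hence, for $i\ne j$, we have $\partial_i\partial_j\langle a_i,a_j\rangle=\langle\partial_ja_i,\partial_ia_j\rangle$. Expanding the square and applying \cref{eq:parts} yields the Skorokhod isometry
\begin{equation}\label{eq:skorokhod}
\E_\rho\|\delta\|^2=\frac{G(\rho)}{\rho(1-\rho)}+\sum_{i\ne j}\E_\rho\langle\partial_ja_i,\partial_ia_j\rangle,
\end{equation}
where the sum is over ordered pairs. Since $\langle u,v\rangle\le(\|u\|^2+\|v\|^2)/2$, this sum is at most $\sum_{i\ne j}\E_\rho\|\partial_ia_j\|^2$.

Now, $a_j(S\setminus\{i\})$ is an orthogonal projection of $a_j(S\cup\{i\})$, by the tower property. Pythagoras' theorem gives $\|\partial_ia_j\|^2=\partial_i(\|a_j\|^2)$. As $\partial_j(\|a_j\|^2)=0$, the Margulis--Russo formula shows that
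\[
\sum_{i\ne j}\E_\rho\|\partial_ia_j\|^2=\sum_j\sum_i\E_\rho\big[\partial_i(\|a_j\|^2)\big]=G'(\rho).\qedhere
\]
\end{proof}

\subsubsection{Proof of \cref{eq:bessel}}
\begin{proof}
Replacing $\psi_C$ by $\psi_C-P_C\psi_C$ does not change $\Psi_j$ or increase $\|\psi_C\|$. We may therefore assume that $P_C\psi_C=0$. Set $\psi_{[n]}=0$ and $A=\sum_j\|\Psi_j\|^2$, and apply \cref{lem:divergence} with $h_j=\Psi_j$. Then $G$ is a polynomial with $0\le G\le A$ on $[0,1]$.

If $j\in S$, then $\langle\psi_S,a_j(S)\rangle=\langle P_S\psi_S,\Psi_j\rangle=0$. If $j\notin S$, then $\langle\psi_S,a_j(S)\rangle=\langle P_{S\cup\{j\}}\psi_S,\Psi_j\rangle$. By Owen's formula,
\[
A=\sum_j\sumC w_C\langle P_\Cj\psi_C,\Psi_j\rangle=\int_0^1\E_\rho\langle\psi_S,\delta(S)\rangle\,d\rho.
\]
Let $\omega(\rho)=\sqrt{\rho(1-\rho)}$. Since $\E_\rho\|\psi_S\|^2\le1-\rho^n$, Cauchy--Schwarz and \cref{lem:divergence} give
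\begin{equation}\label{eq:cs}
A^2\le\int_0^1\frac{1-\rho^n}{\omega}\,d\rho\;\cdot\int_0^1\Big(\frac G\omega+\omega G'\Big)d\rho.
\end{equation}
The first factor equals $\pi\big(1-\binom{2n}n4^{-n}\big)\le\pi(1-\frac1{2n})$. For the second, note that $\omega(0)=\omega(1)=0$ and $\omega'=(1/2-\rho)/\omega$. Integrating by parts,
\[
\int_0^1\Big(\frac G\omega+\omega G'\Big)d\rho=\int_0^1G\,\frac{1/2+\rho}{\omega}\,d\rho\le A\int_0^1\frac{1/2+\rho}{\omega}\,d\rho=\pi A.
\]
Substituting into \cref{eq:cs} proves the inequality.
\end{proof}

\subsection{Proof of \cref{thm:upper}}\label{proof:upper}
\begin{proof}
We first break ties at random. Given a test draw and $K$ null draws, let $K_>$ and $K_=$ count the null draws whose prediction is larger than, and equal to, that of the test draw. With an independent $V$ uniform on $(0,1)$, set
\[
\hu=\frac{K_>+V(1+K_=)}{K+1}.
\]
This randomized rank is uniform on $(0,1)$ whenever the $K+1$ draws are i.i.d. Write $\hu_{j,C}$ for its value on the draws that define $\p_{j,C}$, using a fresh $V$ for each pair. Then $\hu_{j,C}\le\p_{j,C}$, so
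\[
\s_j-\mu_g\le Z_j\coloneqq\sumC w_C\big(g(\hu_{j,C})-\mu_g\big).
\]

Let $\psi_C(y)$ be the expectation of $g(\hu)-\mu_g$ when the test draw is fixed to $y$ and the null draws are sampled given $X_C=y_C$. If $y$ is itself drawn from $\D$, the $K+1$ draws are i.i.d.\ given $y_C$. Hence $P_C\psi_C=0$ and, by Jensen's inequality, $\|\psi_C\|\le\sigma_g$.

The actual test draw $\tX_\Cj$ has unconditional law $\D$ and agrees with $X$ on $C$. It follows that $\hu_{j,C}$ is unconditionally uniform, and that
\[
\E[g(\hu_{j,C})-\mu_g\mid X]=\E[\psi_C(\tX_\Cj)\mid X]=(P_\Cj-P_C)\psi_C.
\]
Thus $\E[Z_j\mid X]=\Psi_j$. The summands of $Z_j$ are independent given $X$, so $\E[Z_j^2]\le\|\Psi_j\|^2+\sigma_g^2\sum_Cw_C^2$. Since $\binom{n-1}k\ge n-1$ for $0<k<n-1$,
\begin{equation}\label{eq:weights}
\sumC w_C^2=\frac1{n^2}\sum_{k=0}^{n-1}\binom{n-1}k^{-1}\le\frac3{n^2}.
\end{equation}
By \cref{eq:bessel},
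\[
\sum_j\E\big[(\s_j-\mu_g)_+^2\big]\le\sum_j\E[Z_j^2]\le\sigma_g^2\Big(\pi^2-\frac{\pi^2}{2n}+\frac3n\Big)\le\pi^2\sigma_g^2.
\]
Markov's inequality gives the bound on $R_g(t)$. Jensen's inequality gives both statements for $s_j$.
\end{proof}

\subsection{Proof of \cref{thm:lower}}\label{proof:lower}
Adding a constant to $g$ changes neither side, so assume that $\mu_g=0$. The covariance of two nonincreasing functions is nonnegative, and it is positive if neither is almost everywhere constant. In particular, $\kappa_g>0$.

\subsubsection{Lemma}
For $m\ge1$ and $\theta\in(0,1)$, let $W_{m,\theta}$ be a sum of $m$ independent geometric variables on $\{1,2,\dots\}$ with failure probability $\theta$, so that
\[
\P[W_{m,\theta}=y]=\binom{y-1}{m-1}(1-\theta)^m\theta^{y-m},\qquad y\ge m.
\]
Let $V$ be an independent uniform variable on $[0,1)$, let $\bar F_{m,\theta}$ be the survival function of $W_{m,\theta}+V$, and define
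\[
\Delta(m,\theta)=\E\big[g\big(\bar F_{m,\theta}(W_{m+1,\theta}+V)\big)\big].
\]

\begin{lemma}\label{lem:shift}
We have $\Delta\ge0$. If $m\to\infty$ and $\theta\to\theta_0\in(0,1)$, then $\sqrt{m\theta}\,\Delta(m,\theta)\to\kappa_g$.
\end{lemma}

\begin{proof}
For $y\ge m$,
\[
\frac{\P[W_{m+1,\theta}=y]}{\P[W_{m,\theta}=y]}=\frac{(y-m)(1-\theta)}{m\theta}=1+\frac1{\sqrt{m\theta}}\cdot\frac{(1-\theta)y-m}{\sqrt{m\theta}}.
\]
At $y=W_{m,\theta}$, the last fraction has mean zero and variance one. It is a nonincreasing function $z_{m,\theta}(U)$ of the uniform variable $U=\bar F_{m,\theta}(W_{m,\theta}+V)$. A change of measure gives
\[
\sqrt{m\theta}\,\Delta(m,\theta)=\int_0^1g(u)\,z_{m,\theta}(u)\,du\ge0.
\]
By the Berry--Esseen theorem, $z_{m,\theta}(U)$ converges in law to a standard normal variable. Hence $z_{m,\theta}(u)\to\Phi^{-1}(1-u)$ for almost every $u$. These functions are bounded in $L^2$, so they converge in $L^1$, and the integral tends to $\kappa_g$.
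\end{proof}

\subsubsection{Proof of the lower bound}
\begin{proof}
We use the third model of \cref{sec:examples} with $K=n$. The law of $N$ does not depend on $n$. Write $\theta(\rho)=(1-\rho)/(1+\beta)$.

\emph{Step 1: the conditional laws.} Let $|C|=k<n$ and $m=a+\sum_{i\in C}B_i$. Given $X_C$, the rate $\Theta$ is Gamma with shape $m$ and rate $\beta+k/n$. The sum of the unobserved counts is Poisson with mean $(1-k/n)\Theta$, hence negative binomial with parameters $m$ and $\theta(k/n)$. The tie-breaker in \cref{eq:tiebreak} is uniform and independent of it. Therefore, given $X_C$,
\[
a+Y\overset d=W_{m,\theta(k/n)}+V.
\]
If $j\notin C$, $B_j=1$, and $k\le n-2$, then given $X_\Cj$ the law is that of $W_{m+1,\theta((k+1)/n)}+V$. Comparing predictions is the same as comparing values of $a+Y$.

\emph{Step 2: many features.} Fix $a$, $\beta$, and an integer $r\ge1$, and let $n\to\infty$. Given $N=r$, all counts are $0$ or $1$ with probability tending to one. Consider such an input and any of the $r$ features with $B_j=1$.

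Under the Shapley weights, $|C|$ is uniform on $\{0,\dots,n-1\}$. For $|C|=\lfloor\rho n\rfloor$, the hypergeometric variable $\sum_{i\in C}B_i$ converges in law to $\operatorname{Bin}(r-1,\rho)$. The law of $W_{m,\theta}$ is continuous in $\theta$ in total variation. Moreover, $\p_{j,C}$ differs from the null survival function at the test draw by $O(K^{-1/2})$ in mean. Since $g$ is bounded and uniformly continuous, bounded convergence gives
\[
s_j\longrightarrow\bar s_\beta(r)\coloneqq\int_0^1\E\big[\Delta\big(a+\operatorname{Bin}(r-1,\rho),\,\theta(\rho)\big)\big]\,d\rho.
\]
The convergence is uniform over these inputs, because only the coalition of size $n-1$, of weight $1/n$, depends on their values $V_i$. By \cref{eq:weights}, the conditional variance of $\s_j$ tends to zero uniformly. Summing over $r$ with Fatou's lemma,
\begin{equation}\label{eq:count}
R_g(t)\ge\sum_{r\ge1}r\,\P[N=r]\,\bm1[\bar s_\beta(r)>t],
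\end{equation}
and the same holds when $R_g$ is defined with $s_j$.

\emph{Step 3: many nonzero counts.} Keep $a$ fixed, and let $r\to\infty$ and $\beta\to0$ in any manner. For each $\rho\in(0,1)$, the law of large numbers and \cref{lem:shift} show that $\sqrt r\,\Delta(a+\operatorname{Bin}(r-1,\rho),\theta(\rho))$ tends to $\kappa_g/\sqrt{\rho(1-\rho)}$ in probability. These variables are nonnegative, so Fatou's lemma yields
\[
\liminf\sqrt r\,\bar s_\beta(r)\ge\int_0^1\frac{\kappa_g\,d\rho}{\sqrt{\rho(1-\rho)}}=\pi\kappa_g.
\]
Thus, for any $\eta\in(0,1)$, there are $r_0$ and $\beta_0$ such that $\bar s_\beta(r)>(1-\eta)\pi\kappa_g/\sqrt r$ whenever $r\ge r_0$ and $\beta\le\beta_0$.

Set $\Lambda=((1-\eta)\pi\kappa_g/t)^2$ and $\beta=(1+\eta)a/\Lambda$. For small $t$, \cref{eq:count} gives $R_g(t)\ge\E[N\bm1[r_0\le N\le\Lambda]]$. As $t\to0$, the ratio $N/\Lambda$ converges in law to a Gamma variable $\xi_a$ with shape $a$ and rate $(1+\eta)a$. Hence
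\[
\liminf_{t\to0}t^2R_g(t)\ge(1-\eta)^2\pi^2\kappa_g^2\;\E\big[\xi_a\bm1[\xi_a\le1]\big].
\]
As $a\to\infty$, the last expectation tends to $1/(1+\eta)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\subsubsection{Sharpness in \cref{thm:bessel}}
Suppose that a constant $c<\pi^2$ could be used in \cref{eq:bessel} for all $n$. In \cref{proof:upper} we have $s_j-\mu_g\le\Psi_j$, so $\sum_j\P[s_j\ge\mu_g+t]\le c\sigma_g^2/t^2$. The lower bound just proved would give $\pi^2\kappa_g^2\le c\sigma_g^2$. Take $g$ to be $\Phi^{-1}(1-u)$ clipped to $[-b,b]$. As $b\to\infty$, both $\kappa_g$ and $\sigma_g$ tend to $1$, which is a contradiction.\qed

\subsection{Proofs of \cref{cor:xrt,cor:calibrator}}\label{proof:corollaries}
\begin{proof}[Proof of \cref{cor:xrt}]
For $\lambda\in(0,1]$, let $g(u)=(\lambda-u)_+$, so that $\mu_g=\lambda^2/2$ and $\sigma_g^2=\lambda^3/3-\lambda^4/4$. Since $g(u)\ge\lambda-u$, we have $\s_j\ge\lambda-\p_j/2$ and $s_j\ge\lambda-p_j/2$. Whenever $\lambda-\lambda^2/2>\alpha/2$, \cref{thm:upper} gives
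\begin{equation}\label{eq:lambda}
R(\alpha)\le\pi^2\,\frac{\lambda^3/3-\lambda^4/4}{(\lambda-\lambda^2/2-\alpha/2)^2}.
\end{equation}
The choice $\lambda=\alpha$ gives the upper bound in \cref{eq:xrt}. For $\alpha=0.05$ and $\lambda=0.075$, the right-hand side is $0.588\ldots$

For the lower bound, fix $q<\ell^{-1}(\alpha)$. Take $B$ from the second model of \cref{sec:examples}, define $X$ and $f$ by \cref{eq:tiebreak} with $N=\sum_jB_j$, and let $K=n$. Suppose that $B=e_j$, $j\notin C$, and $|C|=k\le n-2$. The test draw has $N=1$. A null draw has $N=1$ with probability $m_k$, and it then has the larger tie-breaker with probability $1/2$. Thus
\[
\E[\p_{j,C}\mid X]=\frac{1+Km_k/2}{K+1}.
\]
By \cref{eq:onehot}, $p_j\to\ell(q)<\alpha$ uniformly on this event, and $\Var(\p_j\mid X)\to0$ uniformly by \cref{eq:weights}. As $\P[B\ne0]=q$, we get $R(\alpha)\ge q$. The numerical bound follows from $\ell(0.096)<0.05$.

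Finally, take $g(u)=1-2u$. Then $\mu_g=0$, $\s_j=1-\p_j$, and $R(\alpha)=R_g(1-\alpha)$. For a standard normal $Z$, we have $\kappa_g=\E[(2\Phi(Z)-1)Z]=2\E[\Phi'(Z)]=1/\sqrt\pi$. \Cref{thm:lower} gives the claim as $\alpha\to1$. Together with $R(\alpha)\ge\ell^{-1}(\alpha)>\alpha$, this bounds $(1-\alpha)^2R(\alpha)/\alpha$ away from zero on $(0,1)$.
\end{proof}

\begin{proof}[Proof of \cref{cor:calibrator}]
If $\int g^2<\infty$, the first bound is \cref{thm:upper} with $t=1-\mu_g\ge1-\alpha$. For the second, replace $g(u)$ by $g(\lceil(K+1)u\rceil/(K+1))$. This does not change $\s_j$, because the $p$-values are multiples of $1/(K+1)$. The new function has mean $\mu\le\alpha$ and takes values in $[0,(K+1)\mu]$. Its variance is therefore at most $K\mu^2\le K\alpha^2$, and \cref{thm:upper} applies again.
\end{proof}

\subsection{Proof of \cref{thm:shapley}}\label{proof:shapley}
We first bound the large upward jumps of a bounded martingale.

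\begin{lemma}\label{lem:jumps}
Let $M_0,\dots,M_n$ be a martingale with values in $[0,1]$, and let $c\in[1/e,1)$. Then,
\[
\sum_{k=1}^n\E\big[(M_k-M_{k-1}-c)_+\big]\le e^{c-1}-c.
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]$, let $Q(y)=\int_0^y(c-1-\ln\max\{c,v\})\,dv$. This function is concave and satisfies $Q(y)\le y(c-1-\ln c)$. For $y\ge c$, it equals $-y\ln y-c(1-y)$. In particular $Q(0)=Q(1)=0$, and $0\le Q\le Q(e^{c-1})=e^{c-1}-c$. We claim that for all $y,y'\in[0,1]$,
\begin{equation}\label{eq:bellman}
Q(y')+(y-y'-c)_+\le Q(y)+Q'(y)(y'-y).
\end{equation}
If $y-y'\le c$, this is concavity. Otherwise $y>c$, and the right-hand side equals $y-c+y'(c-1-\ln y)$. The left-hand side is at most $y-c+y'(c-2-\ln c)$. The former exceeds the latter by $y'(1+\ln c-\ln y)\ge0$, since $c\ge1/e$ and $y\le1$.

Apply \cref{eq:bellman} with $y=1-M_{k-1}$ and $y'=1-M_k$. The linear term has mean zero. Taking expectations and summing over $k$ bounds the sum in the lemma by $\E[Q(1-M_0)]-\E[Q(1-M_n)]\le e^{c-1}-c$.
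\end{proof}

\begin{proof}[Proof of \cref{thm:shapley}]
For each ordering of the features, the conditional expectations of $f(X)$ given the first $k$ features form a martingale in $[0,1]$. The Shapley value $\phi_j(X)$ is the average over orderings of the increment at which $j$ is revealed. By Jensen's inequality and \cref{lem:jumps},
\begin{equation}\label{eq:excess}
\sum_j\E\big[(\phi_j(X)-c)_+\big]\le e^{c-1}-c,\qquad c\in[1/e,1).
\end{equation}
Let $\e\le0.28$, $q=\ell^{-1}(\e)$, and $c=1+\ln(1-q)$. Since $\ell(1-e^{1/e-1})=0.2829\ldots>\e$, we have $c\in[1/e,1)$. By \cref{eq:ell},
\[
q\,(1-\e-c)=-q-\ln(1-q)=e^{c-1}-c>0.
\]
Markov's inequality and \cref{eq:excess} now give $\sum_j\P[\phi_j(X)\ge1-\e]\le q$.

Conversely, take the second model of \cref{sec:examples} with any $q<\ell^{-1}(\e)$. For large $n$ we have $\phi_j(e_j)\ge1-\e$ for all $j$, so the sum is at least $q$. This proves the formula, and $\ell^{-1}(\e)<2\e$.

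For $0.28<\e\le1/2$, let $t=1-\e\in[0.5,0.72)$. By \cref{eq:energy}, the sum is at most $1/(4t^2)$. This is at most $2(1-t)$, because $8t^2(1-t)-1=(2t-1)(1+2t-4t^2)\ge0$ on that interval.
\end{proof}

\subsection{Proof of \cref{prop:int}}\label{proof:int}
The upper bound uses the pairing argument behind Landau's inequalities for the scores of a tournament.

\begin{proof}
Let $\varphi(x,x')$ be the Shapley vector of the game $v(C)=f(x_C,x'_{-C})$. Then $\phi^{\rm int}_j(x)=\E[\varphi_j(x,X')]$, where $X'$ is an independent copy of $X$. Reversing the orderings shows that $\varphi(x',x)=-\varphi(x,x')$. For $i\ne j$,
\[
\varphi_i-\varphi_j=\sum_{C\subseteq[n]\setminus\{i,j\}}(w_C+w_\Cj)\big(v(C\cup\{i\})-v(\Cj)\big)\le1,
\]
because the weights in this sum add up to one. Also, $\varphi_j\le1$.

Let $E=\{x:\max_j\phi_j^{\rm int}(x)\ge1-\e\}$ and $q=\P[X\in E]$, and let $J(x)$ be the smallest maximizing index. Splitting on whether $X'\in E$, and exchanging $X$ and $X'$ when both lie in $E$,
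\begin{align*}
q(1-\e)&\le\E\big[\bm1[X\in E]\,\varphi_{J(X)}(X,X')\big]\\
&\le q(1-q)+\tfrac12\,\E\big[\bm1[X,X'\in E]\,\big(\varphi_{J(X)}(X,X')-\varphi_{J(X')}(X,X')\big)\big]\le q-\tfrac12q^2.
\end{align*}
Hence $q\le2\e$. In the second model of \cref{sec:examples}, $\varphi_j(e_j,0)=1$, $\varphi_j(e_j,e_j)=0$, and $\varphi_j(e_j,e_i)=1/2$ for $i\ne j$. Thus $\phi_j^{\rm int}(e_j)=1-\frac q2(1+\frac1n)$, which is at least $1-\e$ for any $q<2\e$ and all large $n$.
\end{proof}

\end{document}
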